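# Gaussian Regression with Convex Constraints: A Short Proof of the Tangent Cone Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the tangent cone bound of Neykov [2019] for constrained least squares with Gaussian design. A large estimation error forces the design matrix to map a feasible direction into one fixed Euclidean ball, and a single tail estimate shows that this is unlikely. No restricted singular value or noise process has to be bounded, and Gordon's theorems are not invoked. Only Gaussian integration by parts and Gaussian concentration are quoted. The argument gives smaller constants and a higher probability than the original statement. The same tail estimate also yields Neykov's second general theorem, which needs no tangent cone.

## 1 INTRODUCTION

In the Gaussian sequence model, the error of least squares over a convex set can be bounded through the tangent cone at any point of the set, at the price of that point's distance to the truth [Bellec, 2018]. Neykov [2019] proved a counterpart for the regression model

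$$Y_i=X_i^\top\beta^*+\varepsilon_i,\qquad i\in[n],$$

with Gaussian predictors $X_i\in\mathbb R^p$. It concerns the estimate

$$\widehat\beta\in\operatorname*{argmin}_{\beta\in K}\sum_{i\in[n]}(Y_i-X_i^\top\beta)^2,\tag{1.1}$$

where $K\subset\mathbb R^p$ is convex. The purpose of this note is to prove that theorem more simply, with no loss in its constants or its probability.

### 1.1 The Event of Interest

Suppose that $\widehat\beta$ lies at distance at least $R$ from $\beta^*\in K$, in the direction of a unit vector $u$. Optimality then places $\mathbf Xu$ in the ball whose diameter joins $0$ to $\varepsilon/R$. Here $\mathbf X$ is the design matrix and $\varepsilon$ is the noise vector. This ball does not depend on $\mathbf X$.

We show that all feasible directions are likely to miss the ball as soon as their Gaussian width is smaller than the typical distance from a standard Gaussian vector to the ball. The comparison point $v\in K$ enters only in the computation of this width. Since width is translation invariant, we can compute it from $v$ instead of $\beta^*$.

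### 1.2 Innovation and Related Work

The usual proof of such a bound has several parts. It bounds $\|\mathbf Xu\|_2$ from below on the tangent cone by the theorem of Gordon [1988], bounds the correlation of $\mathbf Xu$ with the noise, and merges the two through a deterministic inequality. Oymak et al. [2013] do this for $v=\beta^*$, using Gordon's comparison in both estimates; see also Plan and Vershynin [2016]. For $v\ne\beta^*$ this route must control $\|\mathbf X(\beta^*-v)\|_2$ as well. All three estimates are visible in the statement of Neykov [2019]. (The supplement to that paper was not available to us, so our comparison with it rests on the published statement.)

The proof below replaces these estimates by one event, and the vector $\mathbf X(\beta^*-v)$ never appears in it. The probability of the event is bounded by a short computation, given in full, with no min–max comparison.

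The closest earlier argument is that of Thrampoulidis et al. [2014] for a penalized estimate with $v=\beta^*$. They also show that a ball is missed, using Gordon's min–max lemma followed by three tail bounds. Their ball is twice as large as ours, and their bound has an extra factor of two. Han [2022] obtains exact asymptotics for (1.1) by a much longer min–max analysis.

The ingredients are not new. The expectation inequality behind Lemma A.1 and its interpolation path are due to Khaoulani [1992]. We shorten that proof with the soft maximum, as Chatterjee [2005] did for the Sudakov–Fernique inequality. Rescaling the error to a sphere is standard localization [see, e.g., Plan and Vershynin, 2016]. Our contribution is the reduction of the whole theorem, for arbitrary $v$, to one use of this lemma, and the resulting Theorem 2.4.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbb S^{p-1}$ for the unit sphere of $\mathbb R^p$. Lipschitz constants refer to the Euclidean norm $\|\cdot\|_2$. Throughout, $z\sim\mathcal N(0,\mathbf I_n)$ and $\xi\sim\mathcal N(0,\mathbf I_p)$ are independent of each other and of the data.

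### 1.4 Organization

Section 2 states the results, Section 3 gives two examples, and Section 4 is a discussion. All proofs are in Appendix A. Sections A.1–A.3 form the complete proof of the main theorem.

## 2 MODEL BACKGROUND AND GENERAL RESULTS

Let $Y=\mathbf X\beta^*+\varepsilon$, where $\mathbf X\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,1)$ entries and $\varepsilon$ is independent of $\mathbf X$. In Theorems 2.3 and 2.5 the $\varepsilon_i$ are i.i.d., with mean zero, variance $\sigma^2>0$ and finite fourth moment. These two theorems carry the same numbers as in Neykov [2019]. Each bound holds for all solutions of (1.1) simultaneously.

**Definition 2.1** (Tangent Cone). For $v\in K$, let $\mathcal T_{K,v}:=\operatorname{cl}\{s(\beta-v):s\ge0,\ \beta\in K\}$.

**Definition 2.2** (Gaussian Mean Width). A nonempty bounded set $S\subset\mathbb R^p$ has width $w(S):=\mathbb E\sup_{u\in S}\xi^\top u$. For $x>0$ and any set $A$ containing $0$, the local width is $w_x(A):=w(\{u\in A:\|u\|_2\le x\})$.

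The main theorem is the following.

**Theorem 2.3** (Tangent Cone Bound). Let $\beta^*,v\in K$ and $\omega:=w_1(\mathcal T_{K,v})$. Let $t>0$ satisfy $\omega+t<\sqrt{n-1}$. Then

$$\|\beta^*-\widehat\beta\|_2\le\left(\frac{4(\sqrt n+\omega+t)}{\sqrt{n-1}-\omega-t}+1\right)\|\beta^*-v\|_2+\frac{\sqrt2\,(\omega+\sqrt{2t})\,\sigma}{\sqrt n\left(\sqrt{\frac{n-1}{n}}-\frac{\omega+t}{\sqrt n}\right)^2}$$

with probability at least $1-e^{-t}-3e^{-t^2/2}-\frac{\operatorname{Var}\varepsilon_1^2}{n\sigma^4}$.

The condition $\omega+t<\sqrt{n-1}$ takes the place of the original hypothesis $n\gtrsim\omega^2$. It says only that the first denominator is positive, which the original leaves implicit. Without it the right side would tend to $-3\|\beta^*-v\|_2$ as $t\to\infty$.

It is easier to prove a stronger statement, which assumes nothing about the law of the noise.

**Theorem 2.4** (Conditional Tangent Cone Bound). Let $\beta^*,v\in K$ and $t>0$, and suppose that $q:=w_1(\mathcal T_{K,v})+t<\sqrt{n-1}$. Conditionally on $\varepsilon$, with probability at least $1-e^{-t^2/2}$,

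$$\|\beta^*-\widehat\beta\|_2\le\frac{(n-1+q^2)\,\|\beta^*-v\|_2+q\,\|\varepsilon\|_2}{n-1-q^2}.\tag{2.1}$$

As $n\to\infty$ with $q^2/n\to0$, the coefficient of $\|\beta^*-v\|_2$ in (2.1) tends to $1$, compared with $5$ in Theorem 2.3.

We also recover the second general result of Neykov [2019], with explicit constants.

**Theorem 2.5** (Misspecified Bound). Let $\beta^*\in\mathbb R^p$, $v\in K$ and $x,t>0$, and suppose that $n\ge64\,w_x^2(K-v)/x^2$. With probability at least $1-e^{-n/8}-2e^{-t}-\frac{\operatorname{Var}\varepsilon_1^2}{n\sigma^4}$, we have both

$$\|v-\widehat\beta\|_2\le\frac{8\|\mathbf X(\beta^*-v)\|_2}{\sqrt n}+128\,\frac{w_x(K-v)+x\sqrt t}{\sqrt n\,x}\,\sigma+x$$

and $\|\mathbf X(\beta^*-v)\|_2\le(\sqrt n+\sqrt{2t})\|\beta^*-v\|_2$.

In particular, the term $\sqrt{p/n}$ in the original statement can be dropped.

### 2.1 What About Correlated Predictors?

For $X_i\sim\mathcal N(0,\Sigma)$, write $\mathbf X=\mathbf G\Sigma^{1/2}$ with $\mathbf G$ standard Gaussian. Then $\Sigma^{1/2}\widehat\beta$ is a least squares estimate over $\Sigma^{1/2}K$ for the design $\mathbf G$. Hence all three theorems hold after $\beta^*$, $\widehat\beta$, $v$, $K$ and $\mathcal T_{K,v}$ are replaced by their images under $\Sigma^{1/2}$, and $\mathbf X$ by $\mathbf G$.

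## 3 EXAMPLES

### 3.1 Noiseless Regression

Let $K$ be a convex cone, and take $\beta^*=v=0$ and $\varepsilon=0$. The solutions of (1.1) are the points of $K\cap\ker\mathbf X$. By Theorem 2.4, this set equals $\{0\}$ with probability at least $1-e^{-t^2/2}$ whenever $w_1(K)+t<\sqrt{n-1}$. So escape through a mesh for convex cones, an input of the usual proof, is here a special case of the conclusion.

### 3.2 Subspace Regression

Let $K$ be a subspace of dimension $k<n-1$, and take $v=\beta^*$. The formula for the mean of an inverse Wishart matrix gives

$$\mathbb E\big[\|\widehat\beta-\beta^*\|_2^2\,\big|\,\varepsilon\big]=\frac{k\|\varepsilon\|_2^2}{n(n-k-1)}.$$

For $1\ll t^2\ll k\ll n$, the right side of (2.1) is $(1+o(1))\sqrt k\,\|\varepsilon\|_2/n$. This matches the root mean squared error, including the constant.

## 4 DISCUSSION

The proof of Theorem 2.4 uses convexity only along segments that start at $\beta^*$. Theorems 2.3 and 2.4 therefore hold for every set that is star-shaped about $\beta^*$.

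We do not claim that (2.1) is optimal near the threshold. In Section 3.2 the root mean squared error grows like $(n-k)^{-1/2}$ as $k$ approaches $n$, while (2.1) grows like $(n-1-q^2)^{-1}$.

## A PROOFS

We use two textbook facts.

*Integration by parts.* If $(\zeta,Z)$ is a centered Gaussian vector with $\zeta$ scalar, and $G$ is a bounded $C^1$ function with bounded gradient, then $\mathbb E[\zeta G(Z)]=\sum_k\mathbb E[\zeta Z_k]\,\mathbb E[\partial_kG(Z)]$.

*Concentration* [Boucheron et al., 2013, Theorem 5.5]. If $V$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{s(V-\mathbb EV)}\le e^{s^2/2}$ for all real $s$. Consequently $\mathbb P(V\ge\mathbb EV+t)\le e^{-t^2/2}$ for $t>0$ and, on letting $s\to0$, $\operatorname{Var}V\le1$.

### A.1 A Tail Estimate

**Lemma A.1.** Let $S\subset\mathbb S^{p-1}$ be nonempty, let $f:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, and let $t>0$. Then

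$$\mathbb P\Big(\sup_{u\in S}f(\mathbf Xu)\ge\mathbb Ef(z)+w(S)+t\Big)\le e^{-t^2/2}.$$

*Proof.* The supremum is a 1-Lipschitz function of the entries of $\mathbf X$. By concentration, it suffices to show that its mean is at most $\mathbb Ef(z)+w(S)$. By monotone convergence along a countable dense subset, we may take $S=\{u_1,\dots,u_N\}$. By convolving with a narrow Gaussian density, we may take $f$ smooth with bounded second derivatives.

Fix $\lambda>0$. For $\theta\in[0,\pi/2]$ put

$$y_i=\cos\theta\,\mathbf Xu_i+\sin\theta\,z,\qquad H_i=f(y_i)+\sin\theta\,\xi^\top u_i,\qquad F(\theta)=\frac1\lambda\,\mathbb E\log\sum_ie^{\lambda H_i}.$$

Write $\dot y_i=dy_i/d\theta$ and $\pi_i=e^{\lambda H_i}/\sum_je^{\lambda H_j}$, so that $\partial\pi_i/\partial H_j=\lambda\pi_i(\delta_{ij}-\pi_j)$. Then

$$F'(\theta)=\sum_i\mathbb E\big[\pi_i\big(\nabla f(y_i)^\top\dot y_i+\cos\theta\,\xi^\top u_i\big)\big].$$

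We have $\mathbb E[\dot y_iy_j^\top]=a_{ij}\mathbf I_n$, where $a_{ij}=\sin\theta\cos\theta\,(1-u_i^\top u_j)\ge0$. Since $a_{ii}=0$, integration by parts produces no second derivatives of $f$. Using $\sum_j\pi_j=1$ in the second line, it gives

$$\begin{aligned}\mathbb E\big[\pi_i\nabla f(y_i)^\top\dot y_i\big]&=-\lambda\sum_ja_{ij}\,\mathbb E\big[\pi_i\pi_j\nabla f(y_i)^\top\nabla f(y_j)\big],\\ \mathbb E\big[\pi_i\cos\theta\,\xi^\top u_i\big]&=\lambda\sum_ja_{ij}\,\mathbb E[\pi_i\pi_j].\end{aligned}$$

Because $\|\nabla f\|_2\le1$, the two lines have a nonnegative sum. Hence $F'\ge0$, and

$$\mathbb E\max_if(\mathbf Xu_i)\le F(0)\le F(\pi/2)\le\mathbb Ef(z)+w(S)+\frac{\log N}{\lambda}.$$

Let $\lambda\to\infty$. ∎

### A.2 Proof of Theorem 2.4

Condition on $\varepsilon$ and write $D=\|\beta^*-v\|_2$. Let $R$ be any number larger than the right side of (2.1). Then $R>0$ and

$$(n-1)(R-D)\ge q^2(R+D)+q\|\varepsilon\|_2.\tag{A.1}$$

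Put

$$S=\{u\in\mathbb S^{p-1}:\beta^*+Ru\in K\},\qquad c=\frac{\varepsilon}{2R},\qquad\rho=\frac{R+D}{R}\,q.$$

*The ball.* Suppose that $\widehat\beta=\beta^*+ru$ with $\|u\|_2=1$ and $r\ge R$. The segment from $\beta^*$ to $\widehat\beta$ lies in $K$. So $u\in S$, and $s\mapsto\|\varepsilon-s\mathbf Xu\|_2^2$ is minimized over $[0,r]$ at $s=r$. Its derivative there is nonpositive, which gives $R\|\mathbf Xu\|_2^2\le r\|\mathbf Xu\|_2^2\le\varepsilon^\top\mathbf Xu$. Completing the square, we see that an error of at least $R$ implies

$$\|\mathbf Xu-c\|_2\le\|c\|_2\quad\text{for some }u\in S.\tag{A.2}$$

It remains to bound the probability of (A.2), and we may assume that $S$ is nonempty.

*The width.* The set $RS+\beta^*-v$ lies in $\mathcal T_{K,v}$, and its points have norm at most $R+D$. Translation does not change the width, because $\mathbb E\xi=0$. Hence $R\,w(S)\le(R+D)\,w_1(\mathcal T_{K,v})$, and so $w(S)+t\le\rho$.

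*The distance.* Multiplying (A.1) by $(R+D)/R^2$ gives $n-1\ge\rho^2+2\rho\|c\|_2$. Since $\operatorname{Var}\|z-c\|_2\le1$,

$$\big(\mathbb E\|z-c\|_2\big)^2\ge n+\|c\|_2^2-1\ge\big(\|c\|_2+\rho\big)^2.$$

Now take $f(y)=-\|y-c\|_2$. On the event (A.2),

$$\sup_{u\in S}f(\mathbf Xu)\ge-\|c\|_2\ge\mathbb Ef(z)+\rho\ge\mathbb Ef(z)+w(S)+t.$$

By Lemma A.1 this has probability at most $e^{-t^2/2}$. Let $R$ decrease to the right side of (2.1). ∎

### A.3 Proof of Theorem 2.3

By Chebyshev's inequality,

$$\mathbb P\big(\|\varepsilon\|_2>\sqrt{2n}\,\sigma\big)\le\frac{\operatorname{Var}\varepsilon_1^2}{n\sigma^4}.\tag{A.3}$$

Apply Theorem 2.4 with $\min(t,\sqrt{2t})$ in place of $t$. It fails with probability at most $\max(e^{-t^2/2},e^{-t})$. Put $m=\sqrt{n-1}$ and $a=m-\omega-t$, so that $0<a\le m-q$. When $\|\varepsilon\|_2\le\sqrt{2n}\,\sigma$,

$$\frac{m^2+q^2}{m^2-q^2}\le\frac{m+q}{m-q}\le\frac{\sqrt n+\omega+t}{a},\qquad\frac{q\|\varepsilon\|_2}{m^2-q^2}\le\frac{\sqrt{2n}\,(\omega+\sqrt{2t})\,\sigma}{a^2}.$$

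The first bound is smaller than the coefficient of $\|\beta^*-v\|_2$ in Theorem 2.3. The second equals its noise term. ∎

### A.4 Proof of Theorem 2.5

Condition on $\varepsilon$. Put $d=\beta^*-v$, $W=w_x(K-v)/x\le\sqrt n/8$ and $S=\{u\in\mathbb S^{p-1}:v+xu\in K\}$. If $S$ is nonempty, then $w(S)\le W$. Also $\mathbb E\|z\|_2\ge\mathbb E\|z\|_1/\sqrt n\ge3\sqrt n/4$.

Apply Lemma A.1 to $f(y)=-\|y\|_2$ with deviation $\sqrt n/2$. If $\varepsilon\neq0$, apply it also to $f(y)=\varepsilon^\top y/\|\varepsilon\|_2$ with deviation $\sqrt{2t}$. Finally apply concentration to $\|\mathbf Xd\|_2$. With probability at least $1-e^{-n/8}-2e^{-t}$, we obtain $\|\mathbf Xd\|_2\le(\sqrt n+\sqrt{2t})\|d\|_2$ and

$$\|\mathbf Xu\|_2\ge\frac{\sqrt n}{8},\qquad\varepsilon^\top\mathbf Xu\le\|\varepsilon\|_2\,(W+\sqrt{2t})\qquad\text{for all }u\in S.$$

There is nothing more to prove unless $\widehat\beta=v+ru$ with $\|u\|_2=1$ and $r>x$. In that case $u\in S$. Optimality along the segment from $v$ to $\widehat\beta$ gives $r\|\mathbf Xu\|_2^2\le(\mathbf Xd+\varepsilon)^\top\mathbf Xu$, and therefore

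$$r\le\frac{8\|\mathbf Xd\|_2}{\sqrt n}+\frac{64\,\|\varepsilon\|_2\,(W+\sqrt{2t})}{n}.$$

Outside the event in (A.3), the last term is at most $128(W+\sqrt t)\,\sigma/\sqrt n$. ∎
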